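# Replicable Linear Prediction: Optimal Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable if two runs on independent samples, with the same random seed, return the same output with probability at least $1-\rho$. We determine the sample complexity of replicable linear prediction and attain it in polynomial time. For halfspaces with margin $\tau$, our algorithm reaches error $\varepsilon$ from $\tilde O\big(\frac{1}{\varepsilon\tau^4\rho^2}\big)$ examples. The best previous polynomial-time bounds were $\tilde O\big(\frac{1}{\varepsilon\tau^7\rho^2}\big)$ and $\tilde O\big(\frac{1}{\varepsilon^2\tau^6\rho^2}\big)$. We prove a lower bound that matches ours up to one logarithmic factor. For non-smooth convex generalized linear losses, we show that the dimension-free sample complexity of excess risk $\alpha$ is $\Theta\big(\frac1{\alpha^4\rho^2}\big)$.

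Both algorithms rest on a new randomized rounding of $\mathbb R^d$ to $\mathbb Z^d$. It moves each coordinate by at most $3/2$, separates any two points $w,w'$ with probability at most $4\|w-w'\|_2$, and runs in expected time $d^{3+o(1)}$. Earlier schemes with such a guarantee took exponential time. The rounding also removes the factor-$d$ gap between efficient and inefficient replicable mean estimation.

## 1 Introduction

Replicability [ILPS22] asks that a second analyst, given fresh data and the first analyst's random seed, obtain exactly the same result. Most replicable algorithms for continuous problems have two steps. They compute an estimate that varies little from sample to sample, and then round it with the shared seed.

In high dimension the second step is the bottleneck. Sampling error is naturally controlled in the $\ell_2$ norm, but a randomly shifted grid separates two nearby points with probability proportional to their $\ell_1$ distance. This costs a factor of the dimension in the sample size. The "spherical cubes" of Kindler, O'Donnell, Rao and Wigderson [KORW08] avoid the loss, but take exponential time to evaluate. Hopkins, Impagliazzo, Kane, Liu and Ye [HIK+24] showed that sample-optimal replicable mean estimation is computationally equivalent to constructing tilings of this quality. They left open whether efficient ones exist.

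The same gap appears for large-margin halfspaces, a test case for replicable learning since its introduction. The known polynomial-time learners need $\tau^{-6}$ or $\tau^{-7}$ examples, while $\tau^{-4}$ examples suffice in exponential time [KKL+24]. To our knowledge, it was not known whether the exponent $4$ can be reached efficiently, or whether it is optimal.

We answer both questions affirmatively, and we construct the missing rounding scheme.

### 1.1 Our Results

| Problem | Previous polynomial time | This paper, polynomial time | Matching lower bound |
|---|---|---|---|
| Halfspaces with margin $\tau$ | $\frac1{\varepsilon\tau^7\rho^2}$, $\frac1{\varepsilon^2\tau^6\rho^2}$ [KKL+24] | $\frac1{\varepsilon\tau^4\rho^2}$ (Thm. 8) | Thm. 10 |
| Generalized linear losses | – | $\frac1{\alpha^4\rho^2}$ (Thm. 9) | Cor. 12 |
| Mean estimation in $\ell_2$ | $\frac{d^3}{\alpha^2\rho^2}$ [HIK+24] | $\frac{d^2}{\alpha^2\rho^2}$ (Cor. 6) | [HIK+24] |

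*Table 1: Sample complexity of $\rho$-replicable algorithms, omitting logarithmic factors. The classification error is $\varepsilon$, and $\alpha$ is the excess risk or estimation error.*

**Correlated sampling and rounding.** Our main tool is a polynomial-time sampler for product distributions. When it is run on $\bigotimes_i P_i$ and $\bigotimes_i P_i'$ with the same seed, the outputs differ with probability $O\big((\sum_i H^2(P_i,P_i'))^{1/2}\big)$, where $H$ is the Hellinger distance. Sampling the coordinates separately would add up the distances themselves, rather than their squares.

The sampler represents each block of coordinates by a short weighted list of strings. It merges blocks along a binary tree, taking the product of two lists and randomly thinning the result. The usual way to thin is to keep a string with probability proportional to its weight. This fails here: a change of size $\Delta$ in the weights makes strings appear or disappear outright, and turns a squared Hellinger distance of order $\Delta^2$ into one of order $\Delta$. We instead let each string fade in and out over a window of width $W$ on the *logarithmic* scale of weights. One thinning step then multiplies the squared distance by only $1+O(W^{-2})$, and the lists grow by a factor $e^W$. The tree has logarithmic depth, so $W=O(\sqrt{\log d})$ suffices.

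**Linear prediction.** A generalized linear loss depends on the parameter only through one inner product. Rounding to a grid of spacing $s$ can move the parameter by $s\sqrt d$, but it typically moves a prediction by only $O(s)$. Rounding the output of one pass of stochastic gradient descent (SGD) therefore gives dimension-free sample bounds.

**Lower bounds.** Our lower bounds hold for arbitrary predictors and unlimited running time, and they use only noiseless distributions.

### 1.2 Related Work

The first replicable learners for large-margin halfspaces, in [ILPS22], have sample complexity polynomial in the dimension. Kalavasis, Karbasi, Larsen, Velegkas and Zhou [KKL+24] obtained the dimension-free bounds in Table 1 by rounding a random projection of a stable estimate, computed in one case by SGD. They also obtained $\tilde O(\varepsilon^{-1}\tau^{-4}\rho^{-2})$ examples in time exponential in $1/\tau^2$. Bun et al. [BGH+23] used correlated sampling to convert private algorithms into replicable ones, and showed that under cryptographic assumptions no general conversion is efficient. See [KKVZ24] for further computational results. The use of isoperimetry for replicability lower bounds, which we follow in Section 5, is due to [HIK+24].

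Correlated sampling goes back to [Bro97, KT02, Hol07]. Its combination with Hellinger distance for product distributions underlies [Raz08, KORW08], where running time is not a concern. Merging weighted lists along a tree is familiar from divide-and-conquer sequential Monte Carlo [LJN+17], and a tree also limits error growth in tensor sketching [AKK+20]. Unbiased thinning by a hard threshold appears in [DLT05]. Our new ingredient is a thinning rule that nearly preserves Hellinger distance. Its sine profile is the one that [KORW08] use on spatial coordinates.

Jain and Thakurta [JT14] observed that isotropic noise has a dimension-free effect on generalized linear losses. Bassily, Guzmán and Menart [BGM21] smoothed such losses in their scalar argument to make one-pass SGD stable, and we use this device in Section 4.2. Our stability argument follows [HRS16, LY20].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and assume $d\ge2$. Running times count operations on real numbers, including fractional parts, elementary functions and draws of uniform variables.

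**Hellinger distance.** For nonnegative densities $\mu,\mu'$, let $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$, and let $|\mu|$ denote total mass. For probability distributions, total variation distance is at most $H$, and $H^2$ is subadditive over products.

**Replicability [ILPS22].** An algorithm $\mathcal A$ is $\rho$-replicable on a class of distributions if, for every $\mathcal D$ in the class,
$$\mathbb P[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho .$$
Here $S,S'\sim\mathcal D^n$ and the seed $r$ are independent. In each result, the class consists of the distributions satisfying that result's hypotheses.

**Linear prediction.** Examples are pairs $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. A distribution with labels $\pm1$ has *margin* $\tau$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\tau$ almost surely. A *generalized linear loss* (GLL) has the form $\ell_y(\langle w,x\rangle)$, where each $\ell_y:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz. The *excess risk* of a predictor $h$ is
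$$\mathbb E\,\ell_y(h(x))-\min_{\|w\|\le1}\mathbb E\,\ell_y(\langle w,x\rangle).$$
Only the comparator is constrained to the unit ball.

We use the Efron–Stein inequality, summed over coordinates.

**Lemma 1** (see [BLM13]). *Let $S,S'\sim\mathcal D^n$ be independent, and let $S^{(t)}$ be $S$ with its $t$-th entry replaced by that of $S'$. For every square-integrable map $G$ into $\mathbb R^d$,*
$$\mathbb E\|G(S)-G(S')\|^2\le\sum_{t=1}^n\mathbb E\|G(S)-G(S^{(t)})\|^2 .$$

## 3 Algorithms for Correlated Sampling and Rounding

### 3.1 Smooth Thinning

We first describe how to randomize a single weight. Set
$$L=\lceil\log_2d\rceil,\qquad W=4\pi\sqrt L,\qquad M=de^{W}=d^{1+o(1)} .$$
Define
$$g(s)=\sqrt{2/W}\,\sin\!\Big(\frac{\pi(s-\log d)}{W}\Big)\quad\text{for }s\in[\log d,\log M],$$
and $g(s)=0$ elsewhere. Then $g$ is nonnegative and absolutely continuous, with $\int g^2=1$ and $\int (g')^2=\pi^2/W^2$.

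Let $\varphi(t)=g(\log t)^2/t$, with $\varphi(0)=0$. This is a probability density supported on $[d,M]$. For a weight $a>0$ and a label $u\in[0,1)$, the *thinned weight* is
$$\Phi(a,u)=\sum_{j=0}^\infty\varphi\Big(\frac{u+j}{a}\Big).$$
We set $\Phi(0,u)=0$. Only the terms with $j\le Ma$ can be nonzero.

**Lemma 2.** *Let $U$ be uniform on $[0,1)$, and let $a,b\ge0$. Then:*

*(a) $\mathbb E\,\Phi(a,U)=a$ and $\mathbb P[\Phi(a,U)>0]\le Ma$.*

*(b) $\operatorname{Var}\Phi(a,U)\le a/(3d)$.*

*(c) $\mathbb E\big(\sqrt{\Phi(a,U)}-\sqrt{\Phi(b,U)}\big)^2\le\big(1+\frac1{4L}\big)(\sqrt a-\sqrt b)^2$.*

*Proof.* Parts (a) and (b) are trivial for a zero weight, and (c) then follows from (a). So assume $a,b>0$. For every nonnegative function $\psi$,
$$\mathbb E\sum_{j\ge0}\psi(U+j)=\int_0^\infty\psi(t)\,dt. \tag{1}$$

(a) Apply (1) to $\psi(t)=\varphi(t/a)$ to get the mean. If $\Phi(a,U)>0$, then $U<Ma$.

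(b) The function $s\mapsto\log\varphi(e^s)=2\log g(s)-s$ is concave where it is finite, so $\varphi$ is unimodal. The total variation of $\psi(t)=\varphi(t/a)$ is therefore
$$2\max\varphi\le \frac4{Wd}\le\frac1{3d}.$$
The difference between $\psi(U+j)$ and $\int_j^{j+1}\psi$ is at most the variation of $\psi$ on $[j,j+1]$. Summing over $j$ gives $|\Phi(a,U)-a|\le1/(3d)$. Hence $\operatorname{Var}\Phi=\mathbb E[\Phi\cdot(\Phi-a)]\le a/(3d)$.

(c) Let $\Delta=\log(a/b)$. By the Cauchy–Schwarz inequality for the sum over $j$, followed by (1),
$$\mathbb E\sqrt{\Phi(a,U)\Phi(b,U)}\ \ge\int_0^\infty\!\sqrt{\varphi(t/a)\varphi(t/b)}\,dt=\sqrt{ab}\int g(s)g(s+\Delta)\,ds .$$
The last integral equals $1-\frac12\|g-g(\cdot+\Delta)\|_2^2$, which is at least $1-\frac12\Delta^2\|g'\|_2^2$. Together with (a), this gives
$$\mathbb E\big(\sqrt{\Phi(a,U)}-\sqrt{\Phi(b,U)}\big)^2\le(\sqrt a-\sqrt b)^2+\frac{\pi^2}{W^2}\sqrt{ab}\,\Delta^2 .$$
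Finally,
$$(\sqrt a-\sqrt b)^2=\sqrt{ab}\,(e^{\Delta/2}+e^{-\Delta/2}-2)\ge\sqrt{ab}\,\Delta^2/4,$$
and $4\pi^2/W^2=1/(4L)$. ∎

### 3.2 Correlated Sampling from Product Distributions

Fix a binary tree of depth $L$ whose leaves are $1,\dots,d$. Let $I_v$ be the set of leaves below a node $v$.

The seed must assign a label to each of exponentially many strings. Pairwise independence will be enough. A *random labeling* of $\mathbb Z^I$ is the map
$$\omega\mapsto\Big(\theta_0+\sum_{i\in I}\theta_i\omega_i\Big)\bmod1,$$
where the $\theta_i$ are independent and uniform on $[0,1)$. For distinct integer vectors $\omega,\omega'$, the sum $\sum_i\theta_i(\omega_i-\omega_i')$ is uniform modulo $1$ and independent of $\theta_0$. The labels are thus uniform and pairwise independent.

> **Algorithm 1: $\mathsf{CS}$, correlated sampling**
>
> **Input:** finitely supported distributions $P_1,\dots,P_d$ on $\mathbb Z$, and $\kappa\in(0,1/4]$.
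>
> **Seed:** for each trial, a random labeling $U_v$ of $\mathbb Z^{I_v}$ for every internal node $v$, and a random labeling $V$ of $\mathbb Z^d$. All are independent.
>
> Set $\zeta=\kappa/3$ and repeat the following trial.
>
> 1. For each leaf $i$, set $\mu_i=P_i$.
> 2. Process the internal nodes from the bottom up. For a node $v$ with children $v_1,v_2$, and each $\omega=(\omega^1,\omega^2)\in\operatorname{supp}\mu_{v_1}\times\operatorname{supp}\mu_{v_2}$, set
> $$\mu_v(\omega)=\Phi\big(\mu_{v_1}(\omega^1)\,\mu_{v_2}(\omega^2),\ U_v(\omega)\big).$$
> Store only the nonzero weights.
> 3. Let $\mu$ be the weights at the root. Mark every $\omega$ with $V(\omega)<\zeta\mu(\omega)$.
> 4. If exactly one string is marked, output it and stop.

**Theorem 3.** *Let $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP_i'$, where each factor has at most $q$ atoms. Over a random seed $r$, Algorithm 1 satisfies the following.*

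*(a) $\mathbb P[\mathsf{CS}(P;r)=\omega]\le(1+\kappa)P(\omega)$ for every $\omega$. In particular, the output is within total variation distance $\kappa$ of $P$.*

*(b) $\mathbb P[\mathsf{CS}(P;r)\ne\mathsf{CS}(P';r)]\le3\big(\sum_iH^2(P_i,P_i')\big)^{1/2}$.*

*(c) The expected running time is $O(d(M+q)^2/\kappa)$.*

We first analyze one trial. Primes denote the weights computed from $P'$ with the same labelings.

**Lemma 4.** *In one trial:*

*(a) $\mathbb E\,\mu_v(\omega)=\prod_{i\in I_v}P_i(\omega_i)$ for every node $v$, and $\mathbb E|\operatorname{supp}\mu_v|\le M$ for every internal node $v$.*

*(b) At the root, $\mathbb E|\mu|^2\le3/2$.*

*(c) At the root, $\mathbb E\,H^2(\mu,\mu')\le e^{1/4}\sum_iH^2(P_i,P_i')$.*

*Proof.* Fix an internal node $v$, and write $\pi=\mu_{v_1}\otimes\mu_{v_2}$ and $\pi'=\mu'_{v_1}\otimes\mu'_{v_2}$. The two subtrees use disjoint parts of the seed. Hence the pair $(\mu_{v_1},\mu'_{v_1})$, the pair $(\mu_{v_2},\mu'_{v_2})$ and the labeling $U_v$ are mutually independent.

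(a) By Lemma 2(a), $\mathbb E[\mu_v\mid\pi]=\pi$. The first claim follows by induction, using the independence of the subtrees. In particular, $\mathbb E|\mu_v|=\mathbb E|\pi|=1$. Lemma 2(a) also gives $\mathbb E|\operatorname{supp}\mu_v|\le M\,\mathbb E|\pi|=M$.

(b) Let $m_v=\mathbb E|\mu_v|^2$, which is at least $1$. Pairwise independence of the labels and Lemma 2(b) give $\operatorname{Var}(|\mu_v|\mid\pi)\le|\pi|/(3d)$. Therefore
$$m_v\le m_{v_1}m_{v_2}+\frac1{3d}\le\Big(1+\frac1{3d}\Big)m_{v_1}m_{v_2}.$$
The leaves have $m_i=1$, and there are $d-1$ internal nodes. At the root we get $\mathbb E|\mu|^2\le e^{1/3}<3/2$.

(c) Let $D_v=\mathbb E\,H^2(\mu_v,\mu_v')$. The expected masses equal $1$, so $\mathbb E\langle\sqrt{\mu_v},\sqrt{\mu_v'}\rangle=1-D_v/2$. Inner products multiply under tensor products, and the subtrees are independent. Thus
$$\mathbb E\,H^2(\pi,\pi')=2-2\Big(1-\frac{D_{v_1}}2\Big)\Big(1-\frac{D_{v_2}}2\Big)\le D_{v_1}+D_{v_2}.$$
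Now condition on $(\pi,\pi')$, apply Lemma 2(c) to each string, and sum. This yields
$$D_v\le\Big(1+\frac1{4L}\Big)(D_{v_1}+D_{v_2}).$$
Each leaf has at most $L$ internal ancestors, which proves the claim. ∎

**Proof of Theorem 3.** Let $N$ be the number of marked strings in one trial on input $P$, and let $p=\mathbb P[N=1]$. Given $\mu$, the string $\omega$ is marked with probability $\min\{1,\zeta\mu(\omega)\}$, and the marks are pairwise independent. Since $\min\{1,t\}\ge t-t^2$,
$$\mathbb E[N\mid\mu]\ge\zeta|\mu|-\zeta^2\sum_\omega\mu(\omega)^2,\qquad \mathbb E[N(N-1)\mid\mu]\le\zeta^2\Big(|\mu|^2-\sum_\omega\mu(\omega)^2\Big).$$
We have $\mathbf 1[N=1]\ge N-N(N-1)$, so Lemma 4(b) gives
$$p\ge\zeta-\tfrac32\zeta^2=\zeta\Big(1-\frac\kappa2\Big)\ge\frac{\zeta}{1+\kappa}. \tag{2}$$
The number $T$ of trials on input $P$ is geometric with mean $1/p$. The event $\{T\ge t\}$ is independent of the labelings of trial $t$.

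(a) A trial marks $\omega$ with probability at most $\zeta\,\mathbb E\mu(\omega)=\zeta P(\omega)$. The algorithm therefore outputs $\omega$ with probability at most $\zeta P(\omega)/p$. Apply (2).

(b) In one trial, the marked sets for $P$ and $P'$ differ with probability at most $\zeta\,\mathbb E\|\mu-\mu'\|_1$. By Cauchy–Schwarz,
$$\mathbb E\|\mu-\mu'\|_1\le\big(\mathbb EH^2(\mu,\mu')\big)^{1/2}\big(\mathbb E\|\sqrt\mu+\sqrt{\mu'}\|_2^2\big)^{1/2}\le2\big(\mathbb EH^2(\mu,\mu')\big)^{1/2}.$$
If the marked sets agree in trials $1,\dots,T$, both runs stop at trial $T$ with the same output. A union bound over trials, with (2) and Lemma 4(c), bounds the probability of disagreement by
$$\sum_{t\ge1}\mathbb P[T\ge t]\cdot\zeta\,\mathbb E\|\mu-\mu'\|_1\le2(1+\kappa)e^{1/8}\Big(\sum_iH^2(P_i,P_i')\Big)^{1/2}.$$
The constant is less than $3$.

(c) At a node $v$, first compute the contribution of each string in each child's list to the linear form defining $U_v$. This takes $O(d)$ time per string. Each pair $\omega$ then takes time $O(1+M\pi(\omega))$, and each surviving string takes $O(d)$ time to store. The two lists are independent and have expected length at most $M+q$. Since $d\le M$, a node takes expected time $O((M+q)^2)$. There are $d-1$ internal nodes per trial, and $\sum_t\mathbb P[T\ge t]=O(1/\kappa)$. ∎

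*Remark.* The time bound can be made worst-case. Stop after $1/\gamma$ times the bound in (c) and output an independent draw from $P$. By Markov's inequality, this adds $\gamma$ to the factor in (a) and $2\gamma$ to the bound in (b).

### 3.3 Rounding in the $\ell_2$ Setting

For $t\in\mathbb R$, write $t=j+a$ with $j\in\mathbb Z$ and $|a|\le1/2$. Let $K_t$ be the quadratic B-spline distribution, which puts masses
$$\tfrac12\big(\tfrac12-a\big)^2,\qquad\tfrac34-a^2,\qquad\tfrac12\big(\tfrac12+a\big)^2$$
on $j-1$, $j$ and $j+1$. At half-integers, both choices of $j$ give the same distribution. Direct calculation shows that $K_t$ has mean $t$ and variance $1/4$.

For a spacing $s>0$, define
$$\mathsf R_s(w;r)=s\cdot\mathsf{CS}\Big(\bigotimes_{i=1}^dK_{w_i/s};\,r\Big),\qquad\text{with }\kappa=1/4 .$$

**Theorem 5.** *The map $\mathsf R_s:\mathbb R^d\to s\mathbb Z^d$ is computable in expected time $d^{3+o(1)}$. For all $w,w'\in\mathbb R^d$, all $x$ with $\|x\|\le1$, and all $t>0$:*

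*(a) $\|\mathsf R_s(w;r)-w\|_\infty\le3s/2$ almost surely.*

*(b) $\mathbb P[\mathsf R_s(w;r)\ne\mathsf R_s(w';r)]\le4\|w-w'\|/s$.*

*(c) The error $\xi=\langle\mathsf R_s(w;r)-w,x\rangle$ satisfies $\mathbb E|\xi|\le\frac58s$ and $\mathbb P[\xi\le-t]\le\frac54e^{-t^2/(2s^2)}$.*

*Proof.* The time bound is Theorem 3(c) with $q=3$. By Theorem 3(a), the sampler's output lies in the support of the product distribution, which gives (a).

The curve $t\mapsto\sqrt{K_t}$ in $\ell_2(\mathbb Z)$ is continuous and piecewise smooth. Its squared speed is
$$\frac12+\frac{a^2}{3/4-a^2}+\frac12\le\frac32 .$$
Hence $H^2(K_t,K_{t'})\le\frac32(t-t')^2$. Part (b) follows from Theorem 3(b), because $3\sqrt{3/2}<4$.

Under the exact product distribution, $\xi$ would be a sum of independent centered terms. The $i$-th term has variance $s^2x_i^2/4$ and lies in an interval of length $2s|x_i|$. This would give $\mathbb E|\xi|\le s/2$ and, by Hoeffding's inequality, the tail bound $e^{-t^2/(2s^2)}$. By Theorem 3(a), the expectation of any nonnegative function increases by a factor of at most $5/4$ under the actual output distribution. This proves (c). ∎

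The rounding immediately gives an efficient mean estimator. Its sample size is optimal up to logarithmic factors, by the lower bounds of [HIK+24].

**Corollary 6.** *Consider distributions on $\mathbb R^d$ with covariance at most the identity. With $n\ge288\,d/(\alpha^2\rho^2)$ samples, the mean can be estimated $\rho$-replicably to $\ell_\infty$ error $\alpha$, with failure probability at most $\rho^2/72$, in expected time $O(nd)+d^{3+o(1)}$. The same holds for $\ell_2$ error $\alpha$ with $n\ge288\,d^2/(\alpha^2\rho^2)$.*

*Proof.* Apply $\mathsf R_{\alpha/3}$ to the empirical mean. Two independent empirical means are at expected distance at most $\sqrt{2d/n}$. By Theorem 5(b), the outputs differ with probability at most $12\sqrt{2d/n}/\alpha\le\rho$.

By Markov's inequality, the empirical mean is within Euclidean distance $\alpha/2$ of the true mean, except with probability $4d/(n\alpha^2)\le\rho^2/72$. Rounding moves each coordinate by at most $\alpha/2$. For $\ell_2$ error, replace $\alpha$ by $\alpha/\sqrt d$. ∎

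## 4 Algorithms for Replicable Linear Prediction

Both of our learners run the following algorithm on a smooth surrogate loss.

> **Algorithm 2: Rounded SGD**
>
> **Input:** sample $z_1,\dots,z_n$, loss $f$, closed convex set $\mathcal W\ni0$, step size $\eta$, spacing $s$, seed $r$.
>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,n$, set $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\nabla f(w_t,z_t)\big)$, where $\Pi_{\mathcal W}$ is Euclidean projection.
> 3. Set $\bar w=\frac1n\sum_{t=1}^nw_t$ and output $\hat w=\mathsf R_s(\bar w;r)$.

**Lemma 7.** *Suppose each $f(\cdot,z)$ is convex and $\beta$-smooth on $\mathbb R^d$, and $\eta\le2/\beta$. Two runs of Algorithm 2 on independent samples with the same seed disagree with probability at most*
$$\frac{4\eta}{s}\Big(2\sum_{t=1}^n\mathbb E\|\nabla f(w_t,z_t)\|^2\Big)^{1/2}.$$

*Proof.* Replace $z_t$ by an independent copy $z_t'$. This leaves $w_1,\dots,w_t$ unchanged and moves $w_{t+1}$ by at most
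$$\eta\|\nabla f(w_t,z_t)-\nabla f(w_t,z_t')\|.$$
For $\eta\le2/\beta$, a gradient step on a convex $\beta$-smooth function is nonexpansive [HRS16], and so is projection. The same bound therefore holds for all later iterates and for $\bar w$.

Given $w_t$, the two gradients are independent and identically distributed. The expected squared change in $\bar w$ is thus at most $2\eta^2\,\mathbb E\|\nabla f(w_t,z_t)\|^2$. By Lemma 1,
$$\mathbb E\|\bar w(S)-\bar w(S')\|^2\le2\eta^2\sum_{t=1}^n\mathbb E\|\nabla f(w_t,z_t)\|^2 .$$
Now condition on $S,S'$, apply Theorem 5(b), and use Jensen's inequality. ∎

### 4.1 Large-Margin Halfspaces

**Theorem 8.** *Let $\varepsilon,\delta,\rho,\tau\in(0,1)$. There is a $\rho$-replicable algorithm for distributions with margin $\tau$ that uses*
$$n=O\Big(\frac{\log(5/(\varepsilon\delta))}{\varepsilon\,\tau^4\rho^2}\Big)$$
*examples and expected time $O(nd)+d^{3+o(1)}$. With probability at least $1-\delta$, its output $\hat w$ satisfies $\mathbb P_{(x,y)\sim\mathcal D}[y\langle\hat w,x\rangle\le0]\le\varepsilon$.*

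*Proof.* Run Algorithm 2 with $\mathcal W=\mathbb R^d$ and the squared hinge loss $f(w,z)=\frac12(2-y\langle w,x\rangle)_+^2$. This loss is convex and $1$-smooth, and $\|\nabla f\|^2\le2f$. Set
$$B=\frac2\tau,\qquad s^{-2}=2\log\frac5{\varepsilon\delta},\qquad n=\Big\lceil\frac{1024B^4}{s^2\varepsilon\rho^2}\Big\rceil,\qquad\eta=\frac{16B^2}{\varepsilon n}\le\frac12 .$$

The vector $u=Bw^*$ has zero loss almost surely. By convexity,
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta f(w_t,z_t)+2\eta^2f(w_t,z_t)\le\|w_t-u\|^2-\eta f(w_t,z_t).$$
Thus, almost surely,
$$\|w_t-u\|\le B\ \text{ for all }t,\qquad\sum_{t=1}^nf(w_t,z_t)\le\frac{B^2}\eta . \tag{3}$$

*Replicability.* By (3), the squared gradient norms sum to at most $2B^2/\eta$. Lemma 7 bounds the probability of disagreement by
$$\frac{8B\sqrt\eta}{s}=\frac{32B^2}{s\sqrt{\varepsilon n}}\le\rho .$$

*Accuracy before rounding.* Let $F(w)=\mathbb E_zf(w,z)$. By (3), we have $2-y\langle w_t,x\rangle\le y\langle u-w_t,x\rangle\le B$. So $X_t=2f(w_t,z_t)/B^2$ lies in $[0,1]$. On this interval $e^{-X}\le1-X/2$, and therefore
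$$\mathbb E[e^{-X_t}\mid z_1,\dots,z_{t-1}]\le e^{-F(w_t)/B^2}.$$
It follows that $\exp\big(\sum_t(F(w_t)/B^2-X_t)\big)$ has expectation at most $1$. By Markov's inequality, convexity and (3), with probability at least $1-\delta/2$,
$$F(\bar w)\le\frac1n\sum_{t=1}^nF(w_t)\le\frac{2B^2}{\eta n}+\frac{B^2\log(2/\delta)}n\le\frac\varepsilon4 .$$
The loss is at least $1/2$ when $y\langle\bar w,x\rangle\le1$. Such examples therefore have mass at most $\varepsilon/2$.

*Accuracy after rounding.* Any other example is misclassified only if $\langle\hat w-\bar w,yx\rangle\le-1$. By Theorem 5(c), the expected mass of examples with this property is at most $\frac54e^{-1/(2s^2)}=\varepsilon\delta/4$. By Markov's inequality, this mass is at most $\varepsilon/2$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

### 4.2 Non-smooth Generalized Linear Losses

Lemma 7 requires smoothness. As in [BGM21], we obtain it by smoothing the scalar function $\ell_y$. That work uses the Moreau envelope. Here a moving average suffices, and its derivative can be computed exactly from two values of the loss.

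**Theorem 9.** *Let $\alpha,\rho\in(0,1)$. For every GLL there is a $\rho$-replicable algorithm that uses $n=\lceil800/(\alpha^4\rho^2)\rceil$ examples and outputs a linear predictor with expected excess risk at most $\alpha$. It makes $2n$ evaluations of the loss and takes expected time $O(nd)+d^{3+o(1)}$.*

*Proof.* Define
$$\tilde\ell_y(t)=\frac1\alpha\int_{-\alpha/2}^{\alpha/2}\ell_y(t+a)\,da,\qquad\text{so that}\qquad\tilde\ell_y'(t)=\frac{\ell_y(t+\alpha/2)-\ell_y(t-\alpha/2)}\alpha .$$
This function is convex, $1$-Lipschitz and $(2/\alpha)$-smooth, and $\ell_y\le\tilde\ell_y\le\ell_y+\alpha/4$. Run Algorithm 2 on $f(w,z)=\tilde\ell_y(\langle w,x\rangle)$ over the unit ball, with $\eta=2/(\alpha n)$ and $s=2\alpha/5$.

We have $\eta\le\alpha$, and all gradients have norm at most $1$. By Lemma 7, two runs disagree with probability at most
$$\frac{4\eta\sqrt{2n}}s=\frac{20\sqrt2}{\alpha^2\sqrt n}\le\rho .$$

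The standard bound for projected SGD [SB14, Chapter 14] shows that $\bar w$ has expected excess risk at most $\frac1{2\eta n}+\frac\eta2\le\frac\alpha2$ for the smoothed loss. Returning to $\ell_y$ costs at most $\alpha/4$. By Lipschitz continuity and Theorem 5(c), rounding costs at most $5s/8=\alpha/4$. ∎

## 5 Lower Bounds for Replicable Linear Prediction

In this section the learner may output any measurable predictor and use unlimited time.

**Theorem 10.** *There are absolute constants $c,\varepsilon_0,\tau_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, $\tau\le\tau_0$, $\rho\le1/10$ and $d\ge\tau^{-2}$. Suppose an algorithm with $n$ examples is $\rho$-replicable on distributions with margin $\tau$, and on each of them has error at most $\varepsilon$ with probability at least $9/10$. Then*
$$n\ge\frac{c}{\varepsilon\,\tau^4\rho^2}.$$

For a fixed seed, a replicable learner divides most target directions into cells, with one typical output per cell. Accuracy forces these cells to be small. Small cells have large boundaries, and near a boundary the learner does not replicate.

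Let $\sigma$ be the uniform probability measure on $\mathbb S^{k-1}$. Let $v(\theta)$ be the measure of a cap of angular radius $\theta$, and put $\theta_*=5\pi/12$. The next lemma is proved in Appendix A.

**Lemma 11.** *Let $k\ge3$ and $t>0$.*

*(a) If $0<\theta\le\theta_*-t$, then $v(\theta+t)\ge e^{(k-1)t/4}\,v(\theta)$.*

*(b) Suppose a measurable set $A^+$ contains the geodesic $t$-neighborhood of a closed set $A$, and $\sigma(A^+)\le v(\theta_*)$. Then $\sigma(A^+\setminus A)\ge\frac{(k-1)t}4\,\sigma(A)$.*

**Proof of Theorem 10.** Let $k=\lfloor1/(2\tau^2)\rfloor$, and let $\nu$ be the uniform distribution on the sphere of radius $\sqrt k$ in $\mathbb R^k$. It has identity covariance, and its two-dimensional marginals converge to the standard Gaussian as $k\to\infty$. Taking $\tau_0$ small, we may therefore assume $k\ge40$ and
$$\nu\{\xi:\xi_1\ge6,\ |\xi_2|\le1\}\ge c_1 \tag{4}$$
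for an absolute constant $c_1>0$. Set $\varepsilon_0=c_1/5$ and $p=5\varepsilon/c_1\le1$.

*The distributions.* Let $\chi(t)=\min\{(t-1)_+,1\}$ and $Z=\int\chi(\xi_1)^2\,d\nu$. By (4), $c_1\le Z\le1$. View $\mathbb R^k$ as a subspace of $\mathbb R^d$, and fix a unit vector $e_0$ orthogonal to it. For $u\in\mathbb S^{k-1}$, define $\mathcal D_u$ as follows.

- With probability $1-p$, output $(e_0,+1)$.
- Otherwise, draw $\xi$ with density $\chi(\langle u,\xi\rangle)^2/Z$ with respect to $\nu$, draw an independent uniform sign $y$, and output $(y\xi/\sqrt k,\,y)$.

The unit vector $(e_0+u)/\sqrt2$ has margin at least $1/\sqrt{2k}\ge\tau$ on $\mathcal D_u$.

Since $\chi$ is $1$-Lipschitz and $\nu$ has identity covariance,
$$H^2(\mathcal D_u,\mathcal D_{u'})\le\frac pZ\int\langle u-u',\xi\rangle^2\,d\nu\le\frac p{c_1}\|u-u'\|^2 .$$
By subadditivity of $H^2$,
$$\mathrm{TV}(\mathcal D_u^n,\mathcal D_{u'}^n)\le\Lambda\|u-u'\|,\qquad\text{where }\Lambda=\frac{\sqrt{5n\varepsilon}}{c_1}. \tag{5}$$

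*One classifier is accurate only on a cap.* Call a classifier *accurate at $u$* if its error on $\mathcal D_u$ is at most $\varepsilon$. Suppose $\langle u,u'\rangle\le1/2$, and let
$$E=\{\xi:\langle u,\xi\rangle\ge2,\ \langle u',\xi\rangle\le-2\}.$$
Put $e=(u-u')/\|u-u'\|$, so that $\langle u,e\rangle=-\langle u',e\rangle\ge1/2$. Choose a unit vector $e'\perp e$ with $u,u'\in\operatorname{span}(e,e')$. Then $E$ contains every $\xi$ with $\langle e,\xi\rangle\ge6$ and $|\langle e',\xi\rangle|\le1$. By (4), $\nu(E)\ge c_1$.

For $\xi\in E$, the point $\xi/\sqrt k$ appears with label $+1$ under $\mathcal D_u$ and with label $-1$ under $\mathcal D_{u'}$. In both cases its density with respect to $\nu$ is at least $p/2$. The two errors of any classifier thus sum to at least $pc_1/2>2\varepsilon$, so it cannot be accurate at both $u$ and $u'$. Consequently, the directions at which a given classifier is accurate lie in a cap of radius $\pi/3$.

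*The cells.* Fix a seed $r$. For each possible output $h$, define
$$f_h(u)=\mathbb P_{S\sim\mathcal D_u^n}[\mathcal A(S;r)=h],\qquad A_h=\{f_h\ge3/4\},\qquad A_h^+=\{f_h>1/2\}.$$
By (5), $f_h$ is $\Lambda$-Lipschitz. So $A_h$ is closed, and $A_h^+$ contains its $t$-neighborhood for $t=1/(5\Lambda)$. The sets $A_h^+$ are open and pairwise disjoint, so only countably many are nonempty.

Call $u$ *undecided* if it lies in no $A_h$. Call $h$ *wide* if $\sigma(A_h^+)>v(\theta_*)$, and *narrow* otherwise. Now draw $r$ and $u\sim\sigma$ independently. We bound the probabilities of three events.

1. *The direction $u$ is undecided.* In this case two runs agree with probability $\sum_hf_h(u)^2\le3/4$. By replicability, this event has probability at most $4\rho\le2/5$.
2. *We have $u\in A_h$ for some $h$ that is not accurate at $u$.* In this case the learner fails with probability at least $3/4$. This event therefore has probability at most $2/15$.
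3. *Some wide $h$ is accurate at $u$.* For each seed there are at most $1/v(\theta_*)$ wide outputs. By Lemma 11(a), this event has probability at most $v(\pi/3)/v(\theta_*)\le e^{-(k-1)\pi/48}\le1/10$.

Outside these events, $u\in A_h$ for some narrow $h$. Hence
$$\mathbb E_r\sum_{h\text{ narrow}}\sigma(A_h)\ge1-\frac25-\frac2{15}-\frac1{10}>\frac13 .$$

*The boundaries.* The sets $A_h^+\setminus A_h$ are disjoint and contain only undecided directions. By the bound on the first event and Lemma 11(b),
$$4\rho\ \ge\ \mathbb E_r\sum_{h\text{ narrow}}\sigma(A_h^+\setminus A_h)\ \ge\ \frac{(k-1)t}{12}=\frac{k-1}{60\Lambda}.$$
Thus $\Lambda\ge(k-1)/(240\rho)$. Substituting the values of $\Lambda$ and $k$ proves the theorem. ∎

The same construction shows that Theorem 9 is tight up to a constant factor.

**Corollary 12.** *There are absolute constants $c',\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $\rho\le1/10$ and $d\ge\alpha^{-2}$, there is a GLL for which every $\rho$-replicable algorithm with expected excess risk at most $\alpha$ needs $c'/(\alpha^4\rho^2)$ examples.*

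*Proof.* Let $\tau=10\alpha/\varepsilon_0$, which is at most $\tau_0$ when $\alpha_0$ is small. Take $\ell_y(t)=(\tau-yt)_+$. On a distribution with margin $\tau$, the best risk in the unit ball is zero. The risk of any predictor is at least $\tau$ times the classification error of its sign.

The sign of the algorithm's output therefore has expected error at most $\varepsilon_0/10$. By Markov's inequality, its error is at most $\varepsilon_0$ with probability at least $9/10$. Taking signs preserves replicability, so Theorem 10 applies with $\varepsilon=\varepsilon_0$. ∎

*Remark.* For halfspaces, the factor $\log(1/(\varepsilon\delta))$ between Theorems 8 and 10 remains open. We have not optimized the running time of the rounding, and the factor $e^{O(\sqrt{\log d})}$ hidden in $d^{o(1)}$ is large at practical dimensions.

## A Missing Details of Section 5

### A.1 Proof of Lemma 11

(a) The cap measure is $v(\theta)=C_k\int_0^\theta\sin^{k-2}a\,da$ for a normalizing constant $C_k$. For $0<\theta\le\theta_*$,
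$$\int_0^\theta\sin^{k-2}a\,da\le\frac1{\cos\theta}\int_0^\theta\sin^{k-2}a\,\cos a\,da=\frac{\sin^{k-1}\theta}{(k-1)\cos\theta}.$$
Hence
$$(\log v)'(\theta)\ge(k-1)\cot\theta\ge(k-1)\cot\theta_*>\frac{k-1}4 .$$
Integrating from $\theta$ to $\theta+t$ gives the claim.

(b) We may assume $\sigma(A)>0$. Choose $\theta$ with $v(\theta)=\sigma(A)$. Lévy's isoperimetric inequality (see [Led01]) states that the geodesic $t$-neighborhood of $A$ has measure at least $v(\min\{\theta+t,\pi\})$. This neighborhood lies in $A^+$, and $\sigma(A^+)\le v(\theta_*)$, so $\theta+t\le\theta_*$. By (a),
$$\sigma(A^+)\ge v(\theta+t)\ge e^{(k-1)t/4}\sigma(A)\ge\Big(1+\frac{(k-1)t}4\Big)\sigma(A).$$
Subtracting $\sigma(A)$ completes the proof. ∎
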